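# The Nash Equilibrium of a Variational Sine Game for Every Coupling Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-player zero-sum game with payoff $\int_0^1 (f'^2-g'^2-a\sin(f-g))\,dt$. Boyer, Luo and Penmetsa found a pure Nash equilibrium for $0\le a\le\pi^3/4$. We prove that for every $a\ge0$ there is exactly one Nash equilibrium in mixed strategies, and that it uses finitely many functions. We determine the exact ranges of $a$ on which it uses one function and two functions, and we give formulas for it there. For all larger $a$, the number of functions lies between three and a constant independent of $a$. As $a\to\infty$, the distribution of their endpoints converges exponentially fast in $\sqrt a$. Two variations of the game are also considered.

## 1 Introduction

Fix $a\ge0$. Two players choose functions $f$ and $g$, and the first pays the second

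$$S(f,g)=\int_0^1\Big(f'(t)^2-g'(t)^2-a\sin\big(f(t)-g(t)\big)\Big)\,dt .$$

The functions are taken from $\mathcal H=\{f\in H^1(0,1):f(0)=0\}$, with norm $\|f\|^2=\int_0^1f'^2$. A *mixed strategy* is a Borel probability measure $\mu$ on $\mathcal H$ with $\int\|f\|^2d\mu<\infty$, and $S$ extends to mixed strategies by averaging. A pair $(\mu,\nu)$ is a *Nash equilibrium* if $S(\mu,\nu')\le S(\mu,\nu)\le S(\mu',\nu)$ for all $\mu',\nu'$.

The game is due to Boyer, Luo and Penmetsa [1]. They also require differentiability and $f'(1)=0$, which does not change the equilibria (Section 2). Their main theorem says that for $0\le a\le\pi^3/4\approx7.75$ it is an equilibrium for both players to choose

$$F(t)=\frac a4\,t(2-t).$$

For larger $a$ their results are numerical. They find two functions at $a=10$ and $a=25$, three functions from about $a=45$ to $a=256$, and endpoints $f(1)$ that appear to stabilize. They conjecture that the number of functions remains three. We know of no later results on this game.

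To state our theorem, let $G(y)=y-\sin y$ and

$$a_1=\min_{0<H<2\pi}\left(\frac{2}{G(H)}\int_0^H\sqrt{G(H)-G(y)}\,dy\right)^2 .$$

Section 4 shows that the minimum is attained at a single point $H_*$, and that

$$\int_0^{h_*(t)}\frac{dy}{\sqrt{G(H_*)-G(y)}}=\sqrt{a_1}\,t$$

defines an increasing function $h_*$ from $[0,1]$ onto $[0,H_*]$. Put $\eta=h_*/2$. For $u\in\mathcal H$ define

$$Q(u)=\int_0^1\Big(u'^2-\eta'^2+a_1\sin\eta\,(\cos u-\cos\eta)\Big)dt,\qquad L(u)=\int_0^1\cos\eta\,(u\cos\eta-\sin u)\,dt,$$

and let

$$a_2=\inf_{L(u)\ne0}\frac{Q(u)}{|L(u)|}.$$

**Theorem.** *For every $a\ge0$ the game has exactly one Nash equilibrium in mixed strategies. Both players use the same strategy $\mu_a$, which consists of a finite number $n(a)$ of smooth functions with $f(0)=f'(1)=0$. Moreover, $\pi^3/4<a_1<8.1$ and $a_1<a_2<\infty$, and the following hold.*

1. *$n(a)=1$ if and only if $a\le a_1$. The function played is then $F$.*

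2. *$n(a)=2$ if and only if $a_1<a\le a_2$. The two functions and their probabilities are then*
$$f_\pm(t)=\frac a2\int_0^1\min(t,r)\cos^2\eta(r)\,dr\ \pm\ \eta(t),\qquad p_\pm=\frac12\Big(1\pm\frac{a_1}{a}\Big).$$

3. *There is a constant $N$ such that $3\le n(a)\le N$ for all $a>a_2$.*

4. *There are an integer $n_\infty\in[3,N]$, points $\theta_1<\dots<\theta_{n_\infty}<\theta_1+2\pi$, and probabilities $q_j\in(0,\frac12)$ with $\sum q_j=1$ and $\sum q_je^{i\theta_j}=0$, such that*
$$W_1\Big(\text{law of }f(1)\text{ under }\mu_a,\ \sum_jq_j\delta_{\theta_j}\Big)\le Ce^{-c\sqrt a}.$$
*Here $W_1$ is the Wasserstein distance, and $C,c>0$ do not depend on $a$.*

Numerical quadrature gives $H_*\approx3.56$ and $a_1\approx8.08$, and the computations in [1] suggest that $a_2$ is near $45$. No proof uses these approximations. Part 4 proves the stabilization observed in [1]. Part 3 falls short of the three-function conjecture, since we do not show that $N=3$.

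The strategy $\mu_a$ can also be viewed as an equilibrium of a deterministic mean field game on the circle. The Kuramoto mean field game [2] is a relative with noise and an even interaction. The decay estimate in Section 6.4 is of "turnpike" type. Such estimates are known, for example, with diffusion [3] and with local monotone coupling and positive densities [7]. Those results do not cover our setting, where the interaction is odd and the measures are atomic. Other borrowed ideas are credited where they appear.

## 2 Calculus of Variations

In this section and the next, $\sin$ may be replaced by any function $K$ satisfying the following condition.

> **(K)** $K$ is odd and real analytic on $\mathbb R$, both $K$ and $K'$ are bounded, and $K^{(j)}(0)\ne0$ for every odd $j\ge3$.

Call $\mu$ *optimal* if $S(f,\mu)\ge0$ for all $f\in\mathcal H$. Since $S(\mu,\nu)=-S(\nu,\mu)$, every equilibrium has payoff zero. Hence $(\mu,\nu)$ is an equilibrium exactly when $\mu$ and $\nu$ are both optimal.

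A *best response* to $\mu$ is a minimizer of $S(\cdot,\mu)$ on $\mathcal H$. One exists, because this functional is coercive and weakly lower semicontinuous. By the first variation, every best response is $C^2$ and satisfies

$$f''(t)=-\frac a2\int K'\big(f(t)-g(t)\big)\,d\mu(g),\qquad f(0)=f'(1)=0. \tag{1}$$

If $\mu$ and $\nu$ are optimal, possibly equal, then $S(\nu,\mu)=0$. Therefore $\nu$ is concentrated on best responses to $\mu$.

**Proposition 1.** *An optimal strategy exists. Every optimal strategy consists of finitely many smooth functions.*

**Proof.** Let $\kappa=\frac a2\sup|K'|$. Let $\mathcal C$ be the set of $C^1$ functions with $f(0)=f'(1)=0$ whose derivative is $\kappa$-Lipschitz. This set is compact in $\mathcal H$. Glicksberg's theorem [5] says that a game with compact metric strategy spaces and continuous payoffs has a mixed equilibrium. So there is a $\mu$ on $\mathcal C$ with $S(f,\mu)\ge0$ for all $f\in\mathcal C$. By (1), the minimum of $S(\cdot,\mu)$ over $\mathcal H$ is attained in $\mathcal C$. Thus $\mu$ is optimal.

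For finiteness we use analyticity, as is classical for games on the unit square [6]. Any optimal $\mu$ is concentrated on $\mathcal C$. Let $f_u$ solve the differential equation in (1) with $f_u(1)=u$ and $f_u'(1)=0$. The right side of the equation is bounded and continuous, and it is analytic in $f$ uniformly in $t$. Hence $u\mapsto f_u(0)$ is real analytic on $\mathbb R$. Since $|f_u(0)-u|\le\kappa/2$, it has finitely many zeros. So there are finitely many best responses to $\mu$. The functions in the support then solve a finite smooth system of differential equations, and are smooth. ∎

In particular, optimal strategies use only functions admissible in [1]. The admissible functions of finite energy are dense in $\mathcal H$, and $S(\cdot,\mu)$ is continuous. The two versions of the game therefore have the same equilibria.

## 3 Power Series and Uniqueness

**Proposition 2.** *There is only one optimal strategy.*

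**Proof.** If $a=0$, the only best response is $0$. Let $a>0$ and suppose $\mu\ne\nu$ are optimal. List the union of their supports as $f_1,\dots,f_n$, where $n\ge2$. Put

$$\gamma_k=\mu(\{f_k\})-\nu(\{f_k\}),\qquad W(t,x)=\sum_k\gamma_kK'\big(x-f_k(t)\big).$$

Each $f_j$ satisfies (1) for both $\mu$ and $\nu$. Subtracting gives $W(t,f_j(t))=0$.

All the $f_k$ solve one smooth equation $f''=\Phi(t,f)$ with $f(0)=0$, so the slopes $v_k=f_k'(0)$ are distinct. By the Vandermonde determinant there is a least $r$ with $M_r=\sum_k\gamma_kv_k^r\ne0$. We have $r\ge1$, because $\sum\gamma_k=0$.

Differentiating the equation shows that $f^{(j+2)}(0)$ is a fixed linear combination of products $f^{(j_1)}(0)\cdots f^{(j_l)}(0)$ with $j_1+\dots+j_l\le j$. By induction, for $j\ge2$ the number $f_k^{(j)}(0)$ is a polynomial in $v_k$ of degree at most $j-2$, with coefficients independent of $k$. Consequently

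$$\partial_t^jK'\big(x-f_k(t)\big)\Big|_{t=0}=(-v_k)^jK^{(j+1)}(x)+(\text{terms of lower degree in }v_k).$$

Summing against $\gamma_k$ gives $W(t,x)=t^r\,\widetilde W(t,x)$, where $\widetilde W$ is smooth and

$$\widetilde W(0,x)=\frac{(-1)^rM_r}{r!}K^{(r+1)}(x).$$

For small $t>0$, the function $\widetilde W(t,\cdot)$ vanishes at the distinct points $f_1(t)$ and $f_2(t)$, which both tend to $0$. Rolle's theorem now gives $K^{(r+1)}(0)=K^{(r+2)}(0)=0$. One of $r+1$ and $r+2$ is odd and at least $3$, which contradicts (K). ∎

This proves the first two assertions of the Theorem. Until Section 7 we take $K=\sin$.

## 4 Two Lemmas

### 4.1 Best responses do not cross

The first lemma is the standard exchange argument of Morse and of Aubry–Mather theory.

**Lemma 3.** *If $f\ne g$ are best responses to the same strategy, then, after possibly exchanging them, $0<f-g<2\pi$ on $(0,1]$.*

**Proof.** By continuity it suffices to rule out $f(t_0)-g(t_0)=2\pi k$ with $t_0\in(0,1]$ and $k\in\mathbb Z$.

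If $t_0<1$, replace $f$ by $g+2\pi k$ and $g$ by $f-2\pi k$ on $[t_0,1]$. The sum of the two payoffs is unchanged, so both new functions are best responses. They are therefore $C^1$, which forces $f'(t_0)=g'(t_0)$. If $t_0=1$, the same equality follows from (1).

In either case $f$ and $g+2\pi k$ solve the same equation with the same data at $t_0$, so they coincide. Evaluating at $0$ gives $k=0$ and $f=g$, a contradiction. ∎

### 4.2 A boundary value problem

For $0<H<2\pi$ define

$$I(H)=\int_0^H\sqrt{G(H)-G(y)}\,dy,\qquad\tau(H)=\int_0^H\frac{dy}{\sqrt{G(H)-G(y)}}.$$

The function $\tau$ is the usual time map of phase plane analysis. The substitution $y=Hr$ shows that both functions are smooth, and we have $I'=G'\tau/2$. Let

$$b(y)=2G(y)-yG'(y)=y(1+\cos y)-2\sin y.$$

**Lemma 4.** *The function $2I/G$ has a unique minimizer $H_*$ on $(0,2\pi)$, and $\tau(H_*)=\sqrt{a_1}$ and $\tau'(H_*)>0$. The only pair $(\alpha,h)$ with $\alpha\in\mathbb R$ and*

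$$h''=-\frac\alpha2G'(h),\quad h(0)=h'(1)=0,\quad0<h<2\pi\text{ on }(0,1],\quad\int_0^1b(h)\,dt=0 \tag{2}$$

*is $(a_1,h_*)$.*

**Proof.** Put

$$B(H)=\int_0^H\frac{b(y)\,dy}{\sqrt{G(H)-G(y)}}.$$

Integrating the term $yG'(y)$ by parts gives $B=2G\tau-4I$. Hence

$$B'=2G\tau',\qquad\Big(\frac{2I}G\Big)'=\frac{G'B}{2G^2}. \tag{3}$$

On $(0,\pi)$ we have $b(y)=4\cos^2\frac y2\,\big(\frac y2-\tan\frac y2\big)<0$, so $B<0$ on $(0,\pi]$. Also $b(\pi)=0$, and $b'=1-\cos y-y\sin y>0$ on $(\pi,2\pi)$. For $H>\pi$ write

$$B(H)=\int_0^\pi\frac{b(y)\,dy}{\sqrt{G(H)-G(y)}}+\int_0^{H-\pi}\frac{b(H-x)\,dx}{\sqrt{G(H)-G(H-x)}}.$$

The first term has positive derivative. The second is nondecreasing, because $b$ is positive and increasing and $G$ is concave on $(\pi,2\pi)$. Thus $B'>0$ on $(\pi,2\pi)$.

Since $G(2\pi)-G(y)\sim(2\pi-y)^3/6$ near $2\pi$, Fatou's lemma gives $\tau\to\infty$ as $H\to2\pi$, and hence $B\to\infty$. So $B$ has exactly one zero $H_*$. The first sentence of the lemma follows from (3) and $B=2G\tau-4I$.

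Suppose (2) holds. Then $\alpha>0$, since otherwise $h'\le0$. So $h'>0$ on $[0,1)$, and $h'^2=\alpha\big(G(H)-G(h)\big)$ with $H=h(1)$. Separating variables gives

$$\sqrt\alpha=\tau(H),\qquad \int_0^1 b(h)\,dt=\frac{B(H)}{\sqrt\alpha}.$$

Therefore $H=H_*$, $\alpha=a_1$ and $h=h_*$. The same calculation shows that $(a_1,h_*)$ satisfies (2). ∎

## 5 When $a$ is small

### 5.1 A sharp inequality

As in [1], integration by parts gives

$$S(F-h,F)=\|h\|^2-a\int_0^1G(h)\,dt. \tag{4}$$

Let $\Psi(h)=\|h\|^2-a_1\int_0^1G(h)\,dt$.

**Proposition 5.** *We have $\Psi(0)=\Psi(h_*)=0$, and there is a $c_0>0$ such that*

$$\Psi(h)\ge c_0\min\big(\|h\|,\|h-h_*\|\big)^2\qquad\text{for all }h\in\mathcal H.$$

**Proof.** Let $\alpha$ be the infimum of $\|h\|^2/\int G(h)$ over all $h$ with $\int G(h)>0$. We have $\sup|h|\le\|h\|$ and $|G(y)|\le\min(|y|^3/6,\,2|y|)$, so this quotient is at least $\max(6/\|h\|,\|h\|/2)$. A minimizing sequence is therefore bounded, with $\int G(h)$ bounded away from $0$. A weak limit attains the infimum.

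Let $h$ be any minimizer. It satisfies $h''=-\frac\alpha2G'(h)$ and $h'(1)=0$. Thus

$$\frac\alpha2\int hG'(h)=\|h\|^2=\alpha\int G(h),$$

which says that $\int b(h)=0$. By (4), in the game with $a=\alpha$ both $F$ and $F-h$ are best responses to $F$. Lemma 3 and $\int G(h)>0$ give $0<h<2\pi$ on $(0,1]$. By Lemma 4, $(\alpha,h)=(a_1,h_*)$. Hence $\Psi\ge0$, and its zeros are exactly $0$ and $h_*$.

Next we show that both zeros are nondegenerate. At $0$ the quadratic part of $\Psi$ is $\|\varphi\|^2$. At $h_*$ it is

$$\|\varphi\|^2-\frac{a_1}2\int_0^1\varphi^2\sin h_*\,dt.$$

This form is nonnegative and is a compact perturbation of $\|\varphi\|^2$. It is therefore coercive unless some $\varphi\ne0$ solves

$$\varphi''=-\frac{a_1}2\varphi\sin h_*,\qquad\varphi(0)=\varphi'(1)=0.$$

Let $h_H$ solve $h''=-\frac{a_1}2G'(h)$ on $\mathbb R$ with $h(1)=H$ and $h'(1)=0$. Any such $\varphi$ is a multiple of $w=\partial_Hh_H|_{H=H_*}$. Differentiating the identity $h_H\big(1-\tau(H)/\sqrt{a_1}\big)=0$ gives

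$$w(0)=h_*'(0)\,\tau'(H_*)/\sqrt{a_1}>0.$$

So no such $\varphi$ exists, and the claimed bound holds near $0$ and near $h_*$.

The bound also holds for large $\|h\|$, because $\Psi(h)\ge\|h\|^2-2a_1\|h\|$. Finally, a bounded sequence with $\Psi(h_k)\to0$ has a subsequence converging weakly to a zero of $\Psi$. The norms converge too, so the convergence is strong. Thus $\Psi$ is bounded away from $0$ on the remaining region. ∎

### 5.2 Equilibria with one function

If a pure strategy is optimal, then (1) reads $f''=-a/2$, so the strategy is $F$. By (4) and Proposition 5, $F$ is optimal exactly when $a\le a_1$. This proves part 1.

We now bound $a_1$. The two lemmas of [1] give $G(y)\le y^2/\pi$ and $\int_0^1h^2\le\frac4{\pi^2}\|h\|^2$. By analyticity, the first inequality is strict outside a discrete set. Hence

$$\|h_*\|^2=a_1\int G(h_*)<\frac{4a_1}{\pi^3}\|h_*\|^2,$$

and $a_1>\pi^3/4$.

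For the upper bound, take $h=\frac72\sin\frac{\pi t}2$ and integrate the Taylor series of $G$ term by term. This gives

$$a_1\le\frac{\pi^3}{16}\Bigg(\sum_{k\ge1}(-1)^{k+1}\frac{(7/2)^{2k-1}}{((2k+1)!!)^2}\Bigg)^{-1}.$$

The terms decrease in size, and the first six sum to more than $0.2394$. So $a_1<8.1$.

### 5.3 Equilibria with two functions

Suppose the optimal strategy uses exactly two functions $f_-<f_+$, with probabilities $p_-,p_+>0$. Put $h=f_+-f_-$ and $m=(f_++f_-)/2$. Equation (1) gives

$$h''=-\frac{a(p_+-p_-)}2G'(h),\qquad m''=-\frac a4(1+\cos h).$$

Since $f_+$ has payoff zero against the optimal strategy,

$$0=S(f_+,f_-)=\int_0^1(2m'h'-a\sin h)\,dt=\frac a2\int_0^1b(h)\,dt.$$

Lemmas 3 and 4 now force $h=h_*$ and $a(p_+-p_-)=a_1$. Thus $a>a_1$ and $m''=-\frac a2\cos^2\eta$, and the strategy is the one displayed in part 2.

It remains to decide when that strategy is optimal. Call it $\nu_a$, for $a\ge a_1$. For $u\in\mathcal H$,

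$$S(m+u,\nu_a)=\int_0^1\Big(u'^2-\eta'^2+2m'u'-\frac{2a_1}am'\eta'-a\sin u\cos\eta+a_1\cos u\sin\eta\Big)dt.$$

Integrate the two terms containing $m'$ by parts, and use $L(\eta)=\frac14\int b(h_*)=0$. The result is

$$S(m+u,\nu_a)=Q(u)+aL(u). \tag{5}$$

Neither $Q$ nor $L$ depends on $a$. Moreover, $Q$ is even and $L$ is odd. So $\nu_a$ is optimal exactly when $Q\ge a|L|$ on $\mathcal H$.

At $a=a_1$ we have $p_+=1$ and $f_+=F$. Comparing (4) and (5) gives $Q(u)+a_1L(u)=\Psi(\eta-u)$. Let $d(u)=\min(\|u-\eta\|,\|u+\eta\|)$. Applying Proposition 5 for both $u$ and $-u$ gives

$$Q(u)\ge a_1|L(u)|+c_0\,d(u)^2.$$

In particular $Q\ge0$, so $\nu_a$ is optimal exactly when $a\le a_2$.

The derivative of $L$ at $u$ is $\varphi\mapsto\int\cos\eta\,(\cos\eta-\cos u)\varphi$. Thus $L$ and its derivative vanish at $\pm\eta$, and Taylor's theorem gives $|L(u)|\le\frac12d(u)^2$. Hence $a_2\ge a_1+2c_0$. Also $a_2<\infty$, since $L(u)\neq0$ for $u(t)=kt$ with $k$ large.

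This proves part 2, and shows that $n(a)\ge3$ for all $a>a_2$.

## 6 When $a$ is large

We view the equilibrium functions as weighted points moving on the unit circle. We first show that they stay away from configurations of two opposite points. This forces their center of mass to decay exponentially, and that decay yields parts 3 and 4. Below, $C$ and $c$ denote positive constants independent of $a$, which may change from line to line.

### 6.1 Rescaling

Let $T=\sqrt{a/2}$. Let $\rho_T$ be the law under $\mu_a$ of the path $x(s)=f(\min(s/T,1))$, $s\ge0$. Write $\langle\cdot\rangle$ for averages over paths, and put

$$z(s)=z_T(s)=\langle e^{ix(s)}\rangle.$$

After division by $2T$, the payoff of a strategy $\tilde\rho$ with center of mass $\tilde z$ against $\rho_T$ is

$$\Sigma_T(\tilde\rho,\rho_T)=\int_0^T\Big(\tfrac12\langle\tilde x'^2\rangle-\tfrac12\langle x'^2\rangle-\operatorname{Im}(\tilde z\bar z)\Big)ds\ \ge\ 0. \tag{6}$$

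On $[0,T]$, equation (1) becomes

$$x''=-\operatorname{Re}(e^{ix}\bar z),\qquad x(0)=x'(T)=0. \tag{7}$$

For $T\ge1$ we claim that

$$\int_0^T\langle x'^2\rangle\,ds\le5,\qquad\int_0^T|z|^2ds\le3,\qquad|x'|\le C. \tag{8}$$

For the first bound, use in (6) the equal mixture of the two paths $\pm\frac\pi2\min(s,1)$. Its center of mass vanishes for $s\ge1$, so $\int\langle x'^2\rangle\le\pi^2/4+2$.

For the second, (7) gives $\langle x\rangle''=-|z|^2\in[-1,0]$. Let $V=\langle x'(0)\rangle=\int_0^T|z|^2\le T$. Then $\langle x'(s)\rangle\ge V-s$ on $[0,V]$, so $V^3/3\le5$.

For the third, note that $0\le\langle x'\rangle\le3$. The function $x-\langle x\rangle$ is bounded by $2\pi$ by Lemma 3, and its second derivative is bounded by $2$. Its first derivative is therefore bounded.

By (7) and (8), all paths lie in one compact subset of $C^1_{\rm loc}[0,\infty)$. Call any weak limit $\rho_\infty$ of a sequence $\rho_{T_k}$ with $T_k\to\infty$ a *limit strategy*, and write $z_\infty$ for its center of mass. The function $z_\infty$ is Lipschitz and square integrable, so $z_\infty(s)\to0$.

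Each path in the support of $\rho_\infty$ is a limit of paths in the supports of the $\rho_{T_k}$. It therefore solves the differential equation in (7) with $z=z_\infty$. Any two such paths can be ordered so that $0\le y-x\le2\pi$. Equality at some $s>0$ would give $x'(s)=y'(s)$, so $y-x$ would be constant and hence zero. Thus

$$\text{distinct paths of }\rho_\infty\text{ satisfy }0<|y-x|<2\pi\text{ for all }s>0. \tag{9}$$

### 6.2 No path carries half of the probability

**Lemma 6.** *Every atom of a limit strategy has mass less than $1/2$.*

**Proof.** An atom of mass $p$ gives $|z_\infty|\ge2p-1$, so $p\le1/2$. Suppose that $\rho_\infty=\frac12\delta_{x_0}+\frac12\nu$ with $\nu(\{x_0\})=0$.

For each path $y\ne x_0$ in the support, put $\xi=y-x_0\mp\pi$, with the sign chosen so that $|\xi|\le\pi$. Let $\zeta=\int e^{i\xi}d\nu$. Then $z_\infty=\frac12e^{ix_0}(1-\zeta)$. Hence $\zeta\to1$ and $\int\xi^2d\nu\to0$ as $s\to\infty$. Equation (7) gives

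$$\xi''=\tfrac12\operatorname{Re}\big((1+e^{i\xi})(1-\bar\zeta)\big). \tag{10}$$

The mean $M=\int\xi\,d\nu$ therefore satisfies $M''=\varepsilon/2$, where $\varepsilon=1-|\zeta|^2\ge0$. Since $M$ is convex and tends to $0$,

$$M\ge0,\qquad\int_0^\infty s\,\varepsilon(s)\,ds=2M(0)<\infty. \tag{11}$$

If $\nu$ were a point mass, we would have $\varepsilon=0$ and $|M(0)|=\pi$, contradicting (11). So $\nu$ is not a point mass.

By (9), the functions $\xi$ are strictly ordered on $(0,\infty)$. For $\nu$-almost every $\xi$, both $\{\tilde\xi\ge\xi\}$ and $\{\tilde\xi\le\xi\}$ have positive measure. Since $\int\tilde\xi^2d\nu\to0$, every such $\xi$ tends to $0$. Choose two of them, $\xi_1<\xi_2$, and put $\delta=\xi_2-\xi_1$ and $\sigma=(\xi_1+\xi_2)/2$.

For large $s$ we can write $\zeta=|\zeta|e^{i\psi}$ with $|\psi|\le1$. As $|\xi-\psi|\le\pi+1<2\pi$,

$$\varepsilon\ge1-|\zeta|=\int\big(1-\cos(\xi-\psi)\big)d\nu\ge c\int(\xi-\psi)^2d\nu\ge c\int(\xi-M)^2d\nu.$$

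Taylor's theorem then gives $\zeta=e^{iM}+O(\varepsilon)$. By (10), for large $s$,

$$\delta''=-\sin\tfrac\delta2\,\big(\sin\sigma-\sin(\sigma-M)+O(\varepsilon)\big)\le C\varepsilon\delta.$$

The last step uses $M\ge0$ and $\sigma,M\to0$.

Since $\delta\to0$ and $\delta''$ is bounded, $\delta'\to0$. Integrating twice from infinity gives

$$\delta(s)\le C\int_s^\infty r\,\varepsilon(r)\,\delta(r)\,dr.$$

By (11), for large $s_0$ this implies $\sup_{s\ge s_0}\delta\le\frac12\sup_{s\ge s_0}\delta$. That is impossible, because $\delta$ is positive and bounded. ∎

### 6.3 The paths stay spread out

The next proof uses an average of logarithms of chord lengths. Watanabe and Strogatz [8] found that cyclic products of chord lengths are conserved by first-order oscillators with cosine coupling. For the second-order system (7), the same cancellation makes the logarithm concave.

**Lemma 7.** *There are $\lambda>0$ and $T_0\ge3$ such that, for $T\ge T_0$, $1\le s\le T$ and $w\in\mathbb C$,*

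$$\big\langle\big(\operatorname{Re}(e^{ix(s)}\bar w)\big)^2\big\rangle\ge\lambda|w|^2.$$

**Proof.** There is an integer $k\ge3$ such that, for all $T\ge k$, the point $e^{ix(1)}$ lies in any given closed arc of length $1/k$ with probability less than $\frac12-\frac1k$. Otherwise, under some limit strategy, $e^{ix(1)}$ would have an atom of mass at least $1/2$. This is ruled out by (9) and Lemma 6. Put $T_0=k$, $\ell_0=1/k$ and $\beta=\frac12-\frac1k$.

Let $T\ge T_0$. Label the paths in increasing order as $x_\omega$, $\omega\in[0,1)$, giving each path an interval whose length is its probability. Extend this by $x_{\omega+1}=x_\omega+2\pi$. By Lemma 3, $x_\omega(s)$ is nondecreasing in $\omega\in\mathbb R$.

Let $d_\omega=x_{\omega+\beta}-x_\omega$. The choice of $k$ and the inequality $1-\beta\ge\beta$ give $\ell_0<d_\omega(1)<2\pi-\ell_0$. Lemma 3 then gives $0<d_\omega<2\pi$ on $(0,T]$. Define

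$$\Lambda(s)=\int_0^1\log\sin\frac{d_\omega(s)}2\,d\omega,$$

which is a finite sum of smooth functions.

For two solutions $x,y$ of the equation in (7) with $d=y-x\in(0,2\pi)$, we have

$$d''=2\sin\tfrac d2\,\operatorname{Im}\big(e^{i(x+y)/2}\bar z\big).$$

Hence

$$\Big(\log\sin\frac d2\Big)''=\frac12\operatorname{Im}\big((e^{ix}+e^{iy})\bar z\big)-\frac{d'^2}{4\sin^2(d/2)}.$$

Integrating over $\omega$ gives $\Lambda''\le\operatorname{Im}(z\bar z)=0$. Since $\Lambda'(T)=0$, the function $\Lambda$ is nondecreasing. So $\Lambda(s)\ge\log\sin(\ell_0/2)$ on $[1,T]$.

Suppose an arc of length $\ell<\pi$ has probability $q>\beta$ at a time $s\in[1,T]$. Then $d_\omega(s)\le\ell$ on a set of measure at least $q-\beta$ in one period. The integrand of $\Lambda$ is nonpositive, so

$$\log\sin(\ell_0/2)\le\Lambda(s)\le(q-\beta)\log\sin(\ell/2).$$

Fix $\beta'\in(\beta,\frac12)$. For a small enough fixed $\ell$, every arc of length $\ell$ therefore has probability at most $\beta'$. Discarding the two such arcs centered at the directions perpendicular to $w$ proves the lemma with $\lambda=(1-2\beta')\sin^2(\ell/2)$. ∎

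### 6.4 Exponential decay

**Proposition 8.** *For all $T>0$, all $0\le s\le T$ and every path of $\rho_T$,*

$$|z(s)|+|x'(s)|\le Ce^{-cs}.$$

**Proof.** By (7), $|x'(s)|\le\int_s^T|z|$, so it suffices to bound $z$. Since $|z|\le1$, we may assume $T\ge T_0$ and $s\ge1$. Let $E(s)=\int_s^T\langle x'^2\rangle$. We will show that for $1\le s\le T-1$,

$$cE(s)\le|z(s)|^2\le C\big(E(s)-E(s+1)\big). \tag{12}$$

Put $D=(E(s)-E(s+1))^{1/2}$, and write $|\cdot|_2$ for the norm of $L^2(\rho_T)$. For $r\in[s,s+1]$, Cauchy–Schwarz gives

$$|z(r)-z(s)|\le|x(r)-x(s)|_2\le D. \tag{13}$$

*The right inequality in (12).* By (7) and (13), $|x''(r)-x''(s)|_2\le2D$. Let $\chi(r)=6(r-s)(s+1-r)$ on $[s,s+1]$, so that $\int\chi=1$ and $\int\chi'^2=12$. Then

$$\Big|\int\chi x''\Big|_2=\Big|\int\chi'x'\Big|_2\le4D.$$

Together with Lemma 7, this gives $\sqrt\lambda\,|z(s)|\le|x''(s)|_2\le6D$.

*The left inequality in (12).* If $|z(s)|>\lambda^2/4$, it follows from (8). Otherwise we construct a competing strategy that moves its center of mass to $0$ and then stops. For $w\in\mathbb C$ let

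$$u_w=\operatorname{Re}(e^{ix(s)}\bar w),\qquad Z(w)=\langle e^{i(x(s)+u_w)}\rangle.$$

The real derivative $J=DZ(0)$ is given by $Jw=i\langle e^{ix(s)}u_w\rangle$. By Lemma 7, $|Jw|\,|w|\ge\langle u_w^2\rangle\ge\lambda|w|^2$, so $\|J^{-1}\|\le1/\lambda$. Also $\|DZ(w)-J\|\le|w|$. Hence $w\mapsto w-J^{-1}Z(w)$ maps the disc $|w|\le2|z(s)|/\lambda$ into itself, with Lipschitz constant at most $1/2$. Its fixed point $w$ satisfies $Z(w)=0$.

Let $\tilde x=x$ on $[0,s]$, and let $\tilde x(r)=x(s)+\min(r-s,1)\,u_w$ for $r\ge s$. Then $\tilde z=z$ before time $s$ and $\tilde z=0$ after time $s+1$. In between, $|\tilde z|\le|z(s)|+|w|$. So (6) and (13) give

$$\tfrac12E(s)\le\tfrac12|w|^2+\big(|z(s)|+|w|\big)\big(|z(s)|+\sqrt{E(s)}\big).$$

Since $|w|\le2|z(s)|/\lambda$, it follows that $E(s)\le C|z(s)|^2$.

Now (12) gives $E(s+1)\le(1-c)E(s)$, and therefore $E(s)\le Ce^{-cs}$. The bound on $z$ follows from (12) on $[1,T-1]$, and then from (13) on $[T-1,T]$. ∎

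### 6.5 A uniform bound on the number of functions

By Proposition 8, there is a constant $A$ with $\int_0^Tr|z(r)|\,dr\le A$ for all $T$. For complex $X$ let

$$\phi(r,X)=\cos X\operatorname{Re}z(r)+\sin X\operatorname{Im}z(r).$$

When $|\operatorname{Im}X|\le1$, we have $|\phi|\le2|z|$ and $|\operatorname{Im}\phi|\le2|z|\,|\operatorname{Im}X|$. Solve the equation in (7) backward from a complex endpoint $u$:

$$X(s)=u-\int_s^T(r-s)\,\phi(r,X(r))\,dr.$$

As long as $|\operatorname{Im}X|\le1$, Gronwall's inequality gives $|\operatorname{Im}X(s)|\le e^{2A}|\operatorname{Im}u|$. So on the strip $|\operatorname{Im}u|<e^{-2A}$ the solution exists back to $s=0$. The function $\Phi_T(u)=X(0)$ is holomorphic on this strip, and

$$|\Phi_T(u)-u|\le2A.$$

The endpoints of the $n(a)$ paths are distinct zeros of $\Phi_T$ in $[-2A,2A]$.

Suppose $n(a)\to\infty$ along a sequence. By Montel's theorem, a subsequence of the $\Phi_T$ converges locally uniformly on the strip. The limit stays within $2A$ of $u$, so it is not identically zero. Hurwitz's theorem then bounds the number of zeros in $[-2A,2A]$ along the subsequence, which is a contradiction. This proves part 3.

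### 6.6 Convergence of the endpoints

Fix one limit strategy $\rho_\infty=\lim\rho_{T_k}$. By part 3 and Lemma 6,

$$\rho_\infty=\sum_{j=1}^{n_\infty}q_j\delta_{y_j},\qquad 0<q_j<\tfrac12,\qquad 3\le n_\infty\le N.$$

We list the paths in increasing order. Their initial slopes $v_j=y_j'(0)$ are distinct, since the paths solve the same differential equation.

Proposition 8 passes to the limit. Hence $\theta_j=\lim_{s\to\infty}y_j(s)$ exists, and $\sum q_je^{i\theta_j}=0$. Suppose that $\delta=y_j-y_l-2\pi k$ tended to $0$ for some $j\ne l$ and $k\in\mathbb Z$. Then (7) would give $|\delta(s)|\le\int_s^\infty r|z_\infty|\,|\delta|\,dr$. So $\delta$ would vanish for large $s$, contrary to (9). Thus $\theta_1<\dots<\theta_{n_\infty}<\theta_1+2\pi$.

We now compare $\rho_T$ with $\rho_\infty$ for every $T\ge1$, by making the uniqueness argument quantitative. Call a quantity *negligible* if it is $O(e^{-cT})$ for some $c>0$.

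**Step 1: each $y_j$ is almost a best response to $\rho_T$.** The paths of $\rho_T$ are constant after time $T$, and $\Sigma_{T_k}(\rho_T,\rho_{T_k})\ge0$. Let $k\to\infty$, using Proposition 8 for domination. We obtain

$$0\le\Sigma_T(\rho_T,\rho_\infty)+\int_T^\infty|z_\infty|\,ds.$$

By antisymmetry, $\sum_jq_j\Sigma_T(y_j,\rho_T)\le Ce^{-cT}$. Every term is nonnegative by (6), so every term is negligible.

**Step 2: the Taylor coefficients of the centers of mass are close.** Put $w=z_\infty-z_T$ and $U_j=\operatorname{Re}(e^{iy_j}\bar w)$. Let $\varphi\in H^1_0(0,1)$, extended by zero. Taylor's theorem and the equation for $y_j$ give

$$0\le\Sigma_T(y_j+\varphi,\rho_T)\le\Sigma_T(y_j,\rho_T)+\int_0^1U_j\varphi+\int_0^1\varphi'^2.$$

Let $P_j$ be the antiderivative of $U_j$ with mean zero on $[0,1]$. Choosing $\varphi'=P_j/2$ shows that $\int_0^1P_j^2$ is negligible.

By (8) and repeated differentiation of (7), each derivative of $P_j$ is bounded on $[0,1]$ uniformly in $T$. Taylor's theorem on $[0,\ell]$, together with the equivalence of norms on polynomials of degree at most $k$, gives

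$$|P_j^{(k)}(0)|\le C_k\big(\ell^{-k-1/2}\|P_j\|_{L^2}+\ell\big)\qquad(0<\ell\le1).$$

Take $\ell=e^{-c_kT}$ with $c_k>0$ small. It follows that each fixed derivative of $U_j$ at $0$ is negligible. Finally,

$$U_1e^{iy_2}-U_2e^{iy_1}=iw\sin(y_2-y_1),$$

and the fixed function $\sin(y_2-y_1)$ has a simple zero at $0$. So each fixed derivative of $w$ at $0$ is negligible.

**Step 3: the initial slopes are close.** Write $v=x'(0)$. Apply the degree count of Section 3 to (7). By induction, $z^{(k)}(0)$ equals $i^k\langle v^k\rangle$ plus a universal polynomial in the lower moments of $v$. By Step 2, the averages of any fixed polynomial in $v$ under $\rho_T$ and under $\rho_\infty$ therefore differ negligibly.

Apply this to the polynomial

$$\prod_j(v-v_j)^2\ge c\min_j|v-v_j|^2,$$

whose average under $\rho_\infty$ is zero. It shows that rounding $v$ to the nearest $v_j$ has negligible mean error under $\rho_T$. Now apply it to the Lagrange interpolation polynomials at the $v_j$. Since $v$ is bounded, the probability of rounding to $v_j$ differs negligibly from $q_j$.

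Hence there is a coupling of $x\sim\rho_T$ and $y\sim\rho_\infty$ with $\mathbb E|x'(0)-y'(0)|\le Ce^{-c_1T}$, for some $c_1\in(0,1]$.

**Step 4: the endpoints are close.** We use Dobrushin's coupling argument [4]. Let

$$\Delta(s)=\mathbb E\big(|x(s)-y(s)|+|x'(s)-y'(s)|\big).$$

On $[0,T]$, equation (7) gives $\mathbb E|x''-y''|\le2\,\mathbb E|x-y|$. Thus $\Delta(s)\le\Delta(0)e^{2s}$. At $s=c_1T/4$, Proposition 8 yields

$$\mathbb E|x(T)-y(\infty)|\le\Delta(s)+Ce^{-cs}\le Ce^{-c_1T/2}+Ce^{-cc_1T/4}.$$

Since $x(T)=f(1)$ and $T=\sqrt{a/2}$, this proves part 4 for $a\ge2$. For $a<2$ the endpoints are bounded, so it suffices to enlarge $C$. The proof of the Theorem is complete. ∎

## 7 Variations of the Game

The authors of [1] propose replacing $\sin$ by $\sin^3$ or by $\arctan$. Uniqueness survives both changes, but the uniform bound fails for the second.

**Proposition 9.** *For $K=\sin^3$ or $K=\arctan$ and every $a\ge0$, there is exactly one Nash equilibrium in mixed strategies, and it uses finitely many functions. For $K=\arctan$ it uses at least $\sqrt{a/(12\pi)}$ functions.*

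**Proof.** For odd $j\ge3$, the $j$th derivatives at $0$ are $\pm(3^j-3)/4$ and $\pm(j-1)!$ respectively. So (K) holds, and Propositions 1 and 2 apply.

Let $K=\arctan$ and $a>0$, and suppose the optimal strategy $\mu$ plays $f$ with probability $p$. The inequality $S(f,\mu)\le S(0,\mu)$ gives $\|f\|^2\le\pi a$. Since $K'>0$ and $K'(0)=1$, equation (1) gives $f'(t)\ge\frac{ap}2(1-t)$. Hence $\|f\|^2\ge a^2p^2/12$. Every probability is therefore at most $\sqrt{12\pi/a}$, and the bound follows. ∎

## 8 Future Work

The main remaining question is whether $n(a)=3$ for all $a>a_2$, as conjectured in [1]. The constant $N$ comes from compactness, and our proof gives no numerical value for it. A natural first step is to decide whether $n_\infty=3$. It would also be useful to have a certified numerical value of $a_2$, and to know whether the number of functions stays bounded in the $\sin^3$ game.
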